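# Elliptical Proposals and the Stability of Noisy Metropolis on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy Metropolis–Hastings algorithm, or Monte Carlo within Metropolis, estimates the target density afresh at both the current and the proposed state. Medina-Aguayo, Lee and Roberts showed that, for a log-concave target on the positive integers and the simple symmetric proposal, no state-independent noise destroys geometric ergodicity. We determine how far this extends to positive log-concave densities on $\mathbb R^d$, for state-independent weights with a finite first negative moment. If the proposal increments are elliptical, with a bounded density and an exponential moment, the noisy chain is always positive recurrent, and it is geometrically ergodic exactly when the noiseless chain is. Suppose instead that the increments are symmetric but not elliptical, have finite variance and satisfy mild regularity conditions. Then for every non-constant weight, however close to 1, there is a smooth log-concave target on which the noiseless chain is geometrically ergodic and the noisy chain escapes to infinity at linear speed. In every dimension $d\ge2$ this covers uniform proposals on a cube, random-scan Metropolis-within-Gibbs with Gaussian steps, and mixtures of two Gaussians with non-proportional covariances.

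**Keywords:** Monte Carlo within Metropolis; Log-concave targets; Elliptical distributions; Geometric ergodicity; Transience.

## 1 Introduction

### 1.1 The noisy algorithm with homogeneous weights

Suppose that a density $\pi\propto e^{-h}$ on $\mathbb R^d$ can be evaluated only up to a positive random factor of mean one, called a weight. From a state $x$, the noisy random walk Metropolis algorithm proposes $x+Z$ with $Z\sim q$, draws independent weights $W$ and $U$, and accepts with probability
$$\min\Big\{1,\frac{\pi(x+Z)\,U}{\pi(x)\,W}\Big\}.$$
The method appears in O'Neill et al. (2000) and Beaumont (2003). Unlike the pseudo-marginal algorithm (Andrieu and Roberts, 2009), it discards both weights after each step. It therefore cannot be trapped by one large weight, but it need not preserve $\pi$ or any other probability distribution.

We take the weights to be *homogeneous*, meaning that their law does not depend on the state. This is a standard model in the tuning literature (see, e.g., Sherlock et al., 2015). A move that raises $h$ by $t$ is then accepted with probability
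$$g(t):=\mathbb E\min\{1,e^{-t}U/W\},$$
and the noisy kernel $\tilde P$ satisfies
$$\tilde Pf(x)-f(x)=\int\big(f(x+z)-f(x)\big)\,g\big(h(x+z)-h(x)\big)\,q(dz).$$
The case $W\equiv1$ gives the *marginal* kernel $P$, with acceptance function $g_0(t):=\min\{1,e^{-t}\}$. Our only further assumption on the weights is the following.

> **(W)** $\kappa:=\mathbb E[W^{-1}]<\infty$.

By Jensen's inequality, $\kappa>1$ unless $W\equiv 1$. Log-normal weights of any variance satisfy (W).

### 1.2 Earlier stability results

Most analyses treat $\tilde P$ as a small perturbation of $P$, typically by averaging a large number $N$ of weights. Andrieu and Roberts (2009) and Alquier et al. (2016) mainly consider uniformly ergodic marginal chains. Medina-Aguayo, Lee and Roberts (2016), cited below as MLR with the numbering of the arXiv version, give conditions for geometric ergodicity to be inherited once $N$ exceeds some $N_0$; see also Medina-Aguayo (2017). Further perturbation bounds are due to Rudolf and Schweizer (2018), Medina-Aguayo et al. (2020) and Negrea and Rosenthal (2021). Rudolf et al. (2024) survey the area.

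One result of MLR requires no smallness. By their Proposition 2.1, a log-concave target on the positive integers, the simple symmetric proposal and arbitrary homogeneous weights always give a geometrically ergodic noisy chain. Each of their transient examples drops one of these hypotheses: Proposition 2.2 uses an asymmetric proposal, and Propositions 2.3 and 3.5 use state-dependent weights. Failures under other perturbations are described by Roberts et al. (1998) for roundoff error and by Zhang et al. (2020) for subsampling.

### 1.3 Objectives of the article

We keep all three hypotheses (log-concavity, symmetry and homogeneity) and ask two questions in $\mathbb R^d$.

1. Is the noisy chain stable however large the noise is?
2. If not, is there a level of noise below which it is stable for every log-concave target?

Subject to (W) and the regularity conditions stated below, both answers depend only on whether the proposal is elliptical. For elliptical proposals the first answer is yes (Theorem 3.1), so that $N_0=1$. For all other symmetric proposals even the second answer is no (Theorem 4.1). The latter is our main result.

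### 1.4 Proposals and geometric ergodicity

A *log-concave target* on $\mathbb R^d$ will mean that $h:\mathbb R^d\to\mathbb R$ is convex and $e^{-h}$ is integrable. The proposal is *elliptical* if, for some invertible matrix $A$, the law of $AZ$ is invariant under orthogonal maps. In one dimension this is the same as symmetry. All our proposals on $\mathbb R^d$ satisfy

> **(Q1)** $Z$ and $-Z$ have the same law, $\mathbb E|Z|^2<\infty$, and some convolution power of $q$ has a non-zero absolutely continuous part.

An irreducible aperiodic kernel $K$ with invariant distribution $\mu$ is *geometrically ergodic* if, for some $\tau<1$ and $\mu$-almost every $x$, we have $\|K^n(x,\cdot)-\mu\|_{TV}\le C(x)\tau^n$ with $C(x)<\infty$. We use two standard facts about irreducible aperiodic kernels.

- Let $V\geq 1$ be finite, and bounded on a small set $C$, and let $b<\infty$. If $KV\le V-1+b1_C$, the chain is positive Harris recurrent. If $KV\le\lambda V+b1_C$ with $\lambda<1$, it is geometrically ergodic (Meyn and Tweedie, 2009, Theorems 11.3.4 and 15.0.1).
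- A $\mu$-reversible kernel is geometrically ergodic if and only if its spectrum on the mean-zero functions of $L^2(\mu)$ lies in a compact subset of $(-1,1)$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

Write $r(t):=g(t)/g(-t)$, and let $q_R$ be the restriction of $q$ to $\{|z|\le R\}$.

**Lemma 1.1.** *Assume (W). Then:*

1. *$g$ is non-increasing and 1-Lipschitz, and $\frac12g_0\le g\le\kappa g_0$;*
2. *$g-c_Wg_0$ is non-increasing for some $c_W>0$;*
3. *$r(t)^2/r(2t)\to\kappa$ as $t\to\infty$.*

**Lemma 1.2.** *Assume (Q1). For some $n$ and $R$, the measure $q_R^{*n}$ dominates a positive multiple of Lebesgue measure on a ball centred at $0$. If $h$ is continuous, then $P$ and $\tilde P$ are Lebesgue-irreducible and aperiodic, and bounded sets are small for both.*

### 1.5 Outline of the paper

Section 2 shows the mechanism of escape in an exactly solvable example. Section 3 proves that elliptical proposals exclude it. Section 4 constructs transient chains for the other proposals. Proofs of all lemmas are collected in Appendix A.

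## 2 A motivating example

Consider the simple symmetric proposal on $\mathbb Z^2$ and the target
$$\pi(x)\propto\exp\{-a(x_1-2x_2)-\varepsilon x_2\}\,1\{x_2\ge0,\ 0\le x_1-2x_2\le2\}.\tag{1}$$
It is log-linear on the lattice points of a convex set.

**Proposition 2.1.** *Let homogeneous weights take values in $[w_-,w_+]\subset(0,\infty)$, and let $a\ge\log(w_+/w_-)$ and $0<\varepsilon\le a$. The marginal chain for (1) is geometrically ergodic. The noisy chain is geometrically ergodic if $\kappa<e^\varepsilon$ and transient if $\kappa>e^\varepsilon$.*

*Proof.* The support of $\pi$ is a path, made of the segments
$$(2j,j),\quad(2j+1,j),\quad(2j+2,j),\quad(2j+2,j+1).$$
Along it, $h$ has the periodic increments $a,a,\varepsilon-2a$. The noisy chain is thus a birth–death chain whose forward and backward probabilities $p_m,q_m$ have period 3 away from the endpoint. For $t\ge a$ we have $g(t)=\kappa e^{-t}$ and $g(-t)=1$. Hence
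$$\frac{p_1p_2p_3}{q_1q_2q_3}=\frac{r(a)^2}{r(2a-\varepsilon)}=\kappa e^{-\varepsilon}.$$
If this exceeds 1, then $\sum_m\prod_{i\le m}q_i/p_i<\infty$ and the chain is transient.

If it is less than 1, the walk taken modulo 3 has a negative stationary current. Its Poisson equation gives a 3-periodic $\chi$ such that $f(m)=m+\chi(m)$ has a constant negative drift away from the endpoint. Then $e^{sf}$ satisfies a geometric drift condition for small $s>0$. The marginal chain is the case $\kappa=1$. ∎

For an average $W_N$ of $N$ such weights, each of variance $\sigma^2$,
$$\mathbb E[W_N^{-1}]-1=\mathbb E\frac{(W_N-1)^2}{W_N}\ge\frac{\sigma^2}{Nw_+}.$$
The chain is therefore transient for every $N<\sigma^2/(w_+(e^\varepsilon-1))$.

So Proposition 2.1 of MLR fails in $\mathbb Z^2$. The available moves turn a convex potential into a sawtooth, and the noise favours each uphill step by a factor $\kappa$. A period contains two uphill steps on the way out and only one on the way back. This is a ratchet of the kind familiar from Parrondo's games (Harmer and Abbott, 1999).

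## 3 Stability for elliptical proposals

In this section we assume

> **(Q2)** $q$ has a bounded symmetric density, and $\mathbb Ee^{s|Z|}<\infty$ for some $s>0$.

This implies (Q1). It holds for Gaussian proposals and for uniform proposals on ellipsoids.

**Theorem 3.1.** *Assume (W) and (Q2), and let $q$ be elliptical. For every log-concave target, the noisy chain is positive Harris recurrent. Moreover, the following are equivalent:*

1. *the noisy chain is geometrically ergodic;*
2. *the marginal chain is geometrically ergodic;*
3. $\inf_x\mathbb E\,g_0(h(x+Z)-h(x))>0$.

The necessity of the third condition goes back to Roberts and Tweedie (1996). Its sufficiency for marginal chains is known from isoperimetric arguments (see Andrieu et al., 2024). Those arguments use the invariant distribution, which for $\tilde P$ is not known to exist. We use instead the drift function $\exp\{s(|x|+\varepsilon h(x))\}$. Where uphill moves make up an appreciable share of the accepted moves, $|x|$ decreases on average. Elsewhere $h$ does.

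After an affine change of variables and a shift of $h$, we may suppose that
$$q(z)=\bar q(|z|),\qquad\mathbb P(|Z|>1)>0,\qquad\min h=h(0)=0.$$
Convexity and integrability give $h(x)\ge c_0|x|$ for large $|x|$, with $c_0>0$. Let $\mathbb B$ be the unit ball and put
$$w(z):=\int_{|z|}^\infty s\,\bar q(s)\,ds.$$
This function is bounded, integrable, bounded away from zero on $\mathbb B$ and positive $q$-almost everywhere. It satisfies $\nabla w(z)=-z\,q(z)$, which is the relation behind Stein's identity for elliptical laws (see Landsman and Nešlehová, 2008).

For a given $x\neq0$, write
$$u=x/|x|,\qquad\Delta(z)=h(x+z)-h(x),\qquad G=g(\Delta),\qquad\alpha=g_0(\Delta),$$
$$a(x)=\int_{\mathbb B}\alpha\,dz,\qquad a_+(x)=\int_{\{\Delta>0\}}e^{-\Delta}\,w\,dz.$$
Constants in this section are positive and do not depend on $x$.

**Lemma 3.1.** *If $\mu$ is a finite spherically symmetric measure with density at most $m$ on $\mathbb B$, then*
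$$\int\alpha^{1/2}d\mu\le C_d\big(m+\mu(\mathbb B^c)\big)\,a(x).$$
*Also, $a(x)\ge c|x|^{-d}$ for large $|x|$.*

**Lemma 3.2.** *For large $|x|$,*
$$\int\langle u,z\rangle\,G\,dq\le-c_1a_+(x)+C\,a(x)/|x|.$$

**Lemma 3.3.** *For large $|x|$,*
$$\int\max\{\Delta,-1\}\,G\,dq\le C_2\,a_+(x)-c_2\,a(x).$$

*Proof of Theorem 3.1.* Let $\varepsilon=\min\{1,c_1/C_2\}$ and
$$T(z)=|x+z|-|x|+\varepsilon\max\{\Delta(z),-1\}.$$
We have $|x+z|-|x|\le\langle u,z\rangle+|z|^2/(2|x|)$ and $G\le\kappa\alpha^{1/2}$. The three lemmas therefore give, for large $|x|$,
$$\int TG\,dq\le\big(C/|x|-\varepsilon c_2\big)a(x)\le-\tfrac12\varepsilon c_2\,a(x).$$

Choose $s_0\in(0,\frac14]$ with $\mathbb E[(1+|Z|)^2e^{s_0|Z|}]<\infty$. Since $|T|\le1+|z|+\Delta_+$ and $G\le\kappa e^{-\Delta_+}$, for $s\le s_0$ we have
$$T^2e^{s|T|}G\le C(1+|z|)^2e^{s_0|z|}\alpha^{1/2}.$$
By Lemma 3.1, the $q$-integral of the right side is at most $Ca(x)$. Put $V(x)=\exp\{s(|x|+\varepsilon h(x))\}$ and use $e^{sT}-1\le sT+s^2T^2e^{s|T|}$. For a small fixed $s>0$ we obtain
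$$\tilde PV(x)\le\big(1-c\,a(x)\big)V(x)\qquad\text{outside a ball.}\tag{2}$$
The same bounds on $T$ and $G$ show that $\tilde PV/V$ is bounded everywhere. By Lemma 3.1, $a(x)V(x)\to\infty$ as $|x|\to\infty$. Hence (2) and Lemma 1.2 give positive Harris recurrence.

Condition 3 implies $\inf a>0$, by Lemma 3.1. Then (2) is a geometric drift condition, which gives 1, and also 2 on taking $W\equiv1$.

Conversely, suppose that one of the two chains is geometrically ergodic with rate $\tau$, and let $\rho(x)$ be its rejection probability. Its invariant distribution dominates Lebesgue measure and has at most countably many atoms. Thus $\rho(x)^n\le C(x)\tau^n$ for Lebesgue-almost every $x$. By continuity $\rho\le\tau$ everywhere, and 3 follows because $g\le\kappa g_0$. ∎

## 4 Transience for non-elliptical proposals

We now drop (Q2), so $q$ need not have a density. We ask instead for some regularity of its projections.

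> **(Q3)** For $\theta$ in a dense subset of the unit sphere, the measures $\mathbb P(\langle\theta,Z\rangle\in\cdot)$ and $\mathbb E[Z;\langle\theta,Z\rangle\in\cdot]$ have densities $k_\theta$ and $M_\theta$ of locally bounded variation. Both are Lipschitz near $0$, $k_\theta(0)>0$, and $M_\theta$ is differentiable at $0$.

**Theorem 4.1.** *Let $d\ge2$, and let $q$ satisfy (Q1) and (Q3) and not be elliptical. Take any finite collection of non-constant homogeneous weight laws satisfying (W). There is a log-concave target, with $h$ smooth, strictly convex and Lipschitz, such that:*

1. *the marginal chain is geometrically ergodic;*
2. *for each of these weight laws and every starting point, the noisy chain $(X_n)$ satisfies $\liminf_n|X_n|/n>0$ almost surely.*

We first confine the chain to a slab, with a convex potential that varies only across the slab, and show that it can acquire a non-zero speed along the slab. We then soften the walls and add a confining term too weak to cancel that speed. Averaging a drift over a transverse chain is a classical device (see Fayolle et al., 1995). The difficulty is to show that the average is non-zero for some *convex* potential, whatever the proposal and the noise.

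### 4.1 The speed along a slab

The direction of the slab comes from Eaton's (1986) characterisation of spherical laws by their regressions, in the following form.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, there are $\theta$ as in (Q3) and $e\in\mathbb R^d$ such that $M:=\langle e,M_\theta\rangle$ satisfies $M'(0)=0$ but does not vanish almost everywhere.*

Fix these vectors, and write $Y=\langle\theta,Z\rangle$, $S=\langle e,Z\rangle$ and $k=k_\theta$. We take $k$ even and $M$ odd, both right-continuous on $[0,\infty)$. Fix $\ell>0$ such that $k\ge k(0)/2$ on $[-\ell,\ell]$.

**Lemma 4.2.** *Let $I$ be a compact interval of length $\lambda\in(0,\lambda_1]$. Let $n:I^2\to[0,C_*]$ be measurable, with $n(y,y')\ge c_*>0$ whenever $|y-y'|\le\ell$, and put*
$$\mathcal Lf(y)=\int_In(y,y')\big(f(y')-f(y)\big)dy'.$$
*For every bounded measurable $b$, there is exactly one constant $v$ for which $b+\mathcal L\chi=v$ has a bounded solution $\chi$. The solution is unique up to an additive constant, and $\operatorname{osc}\chi\le C\|b\|_\infty/\lambda$, where $C$ depends only on $c_*,C_*,\ell,\lambda_1$.*

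Given a bounded potential $\phi$ on $I$, apply the lemma with
$$n(y,y')=k(y'-y)\,g\big(\phi(y')-\phi(y)\big),\qquad b(y)=\int_IM(y'-y)\,g\big(\phi(y')-\phi(y)\big)dy'.\tag{3}$$
We call the resulting constant the *speed* $v(\phi)$. It is the drift of $\langle e,x\rangle+\chi(\langle\theta,x\rangle)$ under the noisy chain with potential $\phi(\langle\theta,x\rangle)$, when moves out of the slab $\{\langle\theta,x\rangle\in I\}$ are rejected.

Take first $\phi=0$ on $[-L,0]$. Integrating the equation over $y$ shows that the speed is zero. Let $\chi_L$ be the solution with $\chi_L(0)=0$, and set
$$\omega(y,y')=M(y'-y)+k(y'-y)\big(\chi_L(y')-\chi_L(y)\big).$$
The function $\omega$ is antisymmetric, and the equation reads
$$\int_{-L}^0\omega(y,y')\,dy'=0.\tag{4}$$
In particular, $\chi_L$ does not depend on the weights. For $y\in(0,\ell/2]$ we *define* $\chi_L(y)$ by requiring (4). This is possible because $\int_{-L}^0k(y'-y)dy'>0$.

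**Lemma 4.3.** *The limit $\beta_L:=\lim_{y\downarrow0}\chi_L(y)/y$ exists for every $L>0$, and it is non-zero for some $L$.*

Next we attach a thin ramp to the flat slab. A *profile* is a convex, increasing, Lipschitz function $\psi$ on $[0,1]$ with $\psi(0)=0$. Put
$$\Gamma(\psi)=\int_0^1\!\!\int_0^1r(\psi(s))\,g\big(\psi(s')-\psi(s)\big)\,(s'-s)\,ds\,ds'.$$

**Lemma 4.4.** *For any finite collection of non-constant weight laws satisfying (W), there is a profile with $\Gamma(\psi)\ne0$ for each of them.*

To leading order, the speed is the product of a term that involves only the proposal and a term that involves only the noise.

**Proposition 4.1.** *Fix $L>0$ and a profile $\psi$. Let $\phi_\delta(y)=\psi(y_+/\delta)$ on $I=[-L,\delta]$. As $\delta\downarrow0$,*
$$v(\phi_\delta)=\frac{k(0)\beta_L}{L}\,\Gamma(\psi)\,\delta^3+o(\delta^3).$$

*Proof.* Write $\phi=\phi_\delta$ and $v=v(\phi_\delta)$, and let $n,b,\mathcal L$ be as in (3). We use $\chi_L$ as an approximate solution. Since $\phi=0$ on $[-L,0]$, equation (4) shows that the residual is
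$$\mathcal R(y):=b(y)+\mathcal L\chi_L(y)=\int_0^\delta\omega(y,y')\,g\big(\phi(y')-\phi(y)\big)dy',\qquad y\in I.$$
By Lemma 4.3 and $M'(0)=0$, uniformly in $s,s'\in[0,1]$,
$$\omega(\delta s,\delta s')=k(0)\beta_L\,\delta\,(s'-s)+o(\delta).\tag{5}$$
Hence $\mathcal R=O(\delta)$ on $I$, and $\mathcal R=O(\delta^2)$ on $[0,\delta]$. Lemma 4.2 applies with constants independent of $\delta$. It gives a function $\xi$ with
$$\mathcal R+\mathcal L\xi=v,\qquad\operatorname{osc}_I\xi=O(\delta).\tag{6}$$

We integrate (6) against $p(y):=r(\phi(y))$, which equals 1 on $[-L,0]$. In $\int_Ip\mathcal R$, the contribution of $y\in[-L,0]$ is
$$\int_0^\delta g(\phi(y'))\int_{-L}^0\omega(y,y')\,dy\,dy'=0,$$
by antisymmetry and (4). The remaining part is evaluated using (5):
$$\int_Ip\,\mathcal R=k(0)\beta_L\,\Gamma(\psi)\,\delta^3+o(\delta^3).\tag{7}$$

By the definition of $r$, the balance relation $p(y)n(y,y')=p(y')n(y',y)$ holds whenever at least one of $y,y'$ lies in $[-L,0]$. Only pairs in $[0,\delta]^2$ therefore contribute to $\int_Ip\,\mathcal L\xi$, and
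$$\int_Ip\,\mathcal L\xi=O\big(\delta^2\operatorname{osc}_{[0,\delta]}\xi\big).\tag{8}$$
Since $\int_Ip=L+O(\delta)$, equations (6)–(8) already give $v=O(\delta^3)$.

It remains to improve the bound on the oscillation in (8). Let $y\in[0,\delta]$. In (6), the terms $v$ and $\mathcal R(y)$ are $O(\delta^2)$, and so is the part of $\mathcal L\xi(y)$ coming from $y'\in[0,\delta]$. As $g(-\phi(y))\ge\frac12$, it follows that
$$\int_{-L}^0k(y'-y)\big(\xi(y')-\xi(y)\big)dy'=O(\delta^2).$$
Bounded variation gives $\int_{-L}^0|k(y'-y)-k(y')|dy'=O(\delta)$. We may thus replace $k(y'-y)$ by $k(y')$ at a cost of $O(\delta^2)$. This shows that $\xi(y)$ is within $O(\delta^2)$ of a number independent of $y$. So (8) is $O(\delta^4)$, and (7) gives the result. ∎

### 4.2 From a slab to a target density

Let $\phi:I\to[0,H]$ be convex and Lipschitz. Write $D(y)$ for the distance from $y$ to $I$, and $\bar y$ for the nearest point of $I$. For large $t$, the function
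$$\phi^t(y)=\phi(\bar y)+tD(y)$$
is convex on $\mathbb R$.

**Lemma 4.5.** *Assume (W) and $v=v(\phi)>0$. The corresponding solution $\chi$ has an extension to $\mathbb R$, equal to $-A-BD$ off $I$ for some $A,B>0$, such that for all large $t$ and all $y\in\mathbb R$,*
$$\mathbb E\Big[\big(S+\chi(y+Y)-\chi(y)\big)\,g\big(\phi^t(y+Y)-\phi^t(y)\big)\Big]\ge v/2.$$

**Lemma 4.6.** *Assume (Q1). If $h$ is differentiable, strictly convex and Lipschitz, and $e^{-h}$ is integrable, then the marginal chain is geometrically ergodic.*

*Proof of Theorem 4.1.* Choose $L$ by Lemma 4.3 and $\psi$ by Lemma 4.4. By Proposition 4.1, for small $\delta$ the convex potential $\phi=\phi_\delta$ has non-zero speed for each of the given weight laws.

Fix one of these laws. Replacing $(e,\chi)$ by $(-e,-\chi)$ if necessary, suppose that $v>0$. Take $t$ large and $\chi$ as in Lemma 4.5, and put
$$f(x)=\langle e,x\rangle+\chi(\langle\theta,x\rangle),\qquad h_0(x)=\phi^t(\langle\theta,x\rangle).$$
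Then $|f(x+z)-f(x)|\le C(1+|z|)$. Consider any $h$ such that
$$\big|(h-h_0)(x+z)-(h-h_0)(x)\big|\le\varepsilon(1+|z|)\qquad\text{for all }x,z.\tag{9}$$
Since $g$ is 1-Lipschitz, the noisy kernel for $h$ satisfies
$$\tilde Pf-f\ge v/2-C\varepsilon\,\mathbb E(1+|Z|)^2\ge v/4$$
everywhere, provided $\varepsilon$ is small. The martingale differences $f(X_{n+1})-\tilde Pf(X_n)$ have uniformly bounded variances. The martingale strong law gives $\liminf f(X_n)/n\ge v/4$ almost surely. As $f(x)\le|e||x|+C$, assertion 2 holds for this law.

The argument applies for all large $t$ and all small $\varepsilon$, so one choice serves the whole finite collection. Let $\phi^*$ be a mollification of $\phi^t$ with $\|\phi^*-\phi^t\|_\infty\le\varepsilon/2$, and take
$$h(x)=\phi^*(\langle\theta,x\rangle)+\varepsilon\sqrt{1+|x|^2}.$$
This function is smooth, strictly convex and Lipschitz. It satisfies (9) and $h(x)\ge\varepsilon|x|$. Lemma 4.6 gives assertion 1. ∎

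### 4.3 Remarks on results

Together, the two theorems give a characterisation.

**Corollary 4.1.** *Let $q$ satisfy (Q2) and (Q3), and fix a non-constant homogeneous weight law satisfying (W). The following are equivalent:*

1. *$q$ is elliptical;*
2. *the noisy chain is positive recurrent for every log-concave target;*
3. *the noisy chain is geometrically ergodic for every log-concave target for which the marginal chain is.*

Theorem 4.1 applies to several common proposals when $d\ge2$. In each case (Q3) holds for every $\theta$ with no zero coordinate.

- **Uniform increments on a cube.** The functions $k_\theta$ and $M_\theta$ are continuous piecewise polynomials. Being odd, $M_\theta$ is differentiable at $0$. The support is not an ellipsoid.
- **Random-scan Metropolis-within-Gibbs.** One uniformly chosen coordinate receives a centred Gaussian or uniform increment with density $f$. Then $k_\theta(t)=d^{-1}\sum_i|\theta_i|^{-1}f(t/\theta_i)$, and the $i$th coordinate of $M_\theta(t)$ is $t/\theta_i$ times the $i$th term. The support lies in the coordinate axes, so $q$ is not elliptical, while $q^{*d}$ has an absolutely continuous part.
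- **A mixture of two centred Gaussians** with non-singular, non-proportional covariances $\Sigma_1,\Sigma_2$. This is the form used at each fixed stage of the adaptive algorithm of Roberts and Rosenthal (2009). The kurtosis of $\langle\theta,Z\rangle$ is a non-constant rational function of $\langle\theta,\Sigma_1\theta\rangle/\langle\theta,\Sigma_2\theta\rangle$. It therefore depends on $\theta$, which is impossible for an elliptical law.

For averages of $N$ independent non-constant weights satisfying (W), and any $N_1$, Theorem 4.1 provides one target on which the noisy chain is transient for all $N\le N_1$. Thus the threshold $N_0$ in Theorem 3.2 of MLR is unbounded over smooth log-concave targets, even with the proposal and the weight law fixed. That theorem, with their Proposition 3.2, also shows that our finite collection cannot be replaced by all values of $N$.

Condition (9) allows targets of a familiar statistical form. Up to a constant, $\phi^t(y)$ equals $\frac12\int|y-s|\,(\phi^t)''(ds)$, and moving the measure $(\phi^t)''$ to a fine grid changes this function uniformly little. Escape therefore also occurs for some potentials
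$$h(x)=\sum_{i=1}^m|b_i-\langle a_i,x\rangle|+\varepsilon'\|x\|_1.$$
These are posteriors for median regression with collinear covariates and a weak Laplace prior.

## 5 Discussion

By Lemma 4.6, the shape of a symmetric proposal has no bearing on the geometric ergodicity of the marginal chain for the targets constructed here. Once the weights are refreshed at every step, it decides whether log-concavity guarantees an invariant distribution. Under (W), a Gaussian proposal gives that guarantee at every level of homogeneous noise. A uniform proposal on a cube gives it at no non-zero level.

The transient examples depend on the weight law. They are long and thin, and they have exponential tails. We do not know whether strongly log-concave examples exist. Theorem 3.1 concerns stability only, and for large noise the invariant distribution may be far from $\pi$. It also leaves open elliptical proposals with polynomial tails, and weights with $\mathbb E[W^{-1}]=\infty$, which the one-dimensional result of MLR does allow.

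## Appendix A: Proofs

### A.1 Section 1

*Proof of Lemma 1.1.* Let $\zeta=U/W$. Then $\mathbb E\zeta=\kappa$, and $\zeta$ and $1/\zeta$ have the same law. Each function $t\mapsto\min\{1,\zeta e^{-t}\}$ is non-increasing and 1-Lipschitz. The bounds in part 1 follow from $\mathbb P(\zeta\ge1)\ge\frac12$ and Jensen's inequality. The upper one is Lemma 3.3 of MLR.

When $\zeta\le1$, the function $\min\{1,\zeta e^{-t}\}-\zeta g_0(t)$ is non-increasing. This gives part 2 with $c_W=\mathbb E[\zeta;\zeta\le1]$.

Finally, $e^tg(t)=\mathbb E\min\{e^t,\zeta\}\to\kappa$ and $g(-t)\to1$ as $t\to\infty$. Thus $e^tr(t)\to\kappa$, which gives part 3. ∎

*Proof of Lemma 1.2.* For some $j$ and large $R$, the symmetric measure $q_R^{*j}$ has a non-zero absolutely continuous part. It therefore dominates a bounded, symmetric, non-zero density $f$. The function $f*f$ is continuous and positive at $0$, which proves the first assertion with $n=2j$.

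Taking further convolutions, for any given ball and all sufficiently large $m$, the measure $q_R^{*m}$ dominates a positive multiple of Lebesgue measure on that ball. Acceptance probabilities are bounded away from zero for moves within a bounded set. The remaining assertions follow. ∎

### A.2 Section 3

*Proof of Lemma 3.1.* We have $\alpha=e^{-\Delta_+}$, where $\Delta_+$ is convex, non-negative and zero at the origin. Hence $\alpha(z)^{1/2}\le\alpha(z/2)$, and so $\int_{\mathbb B}\alpha^{1/2}dz\le2^da(x)$. Also, $\alpha$ is non-increasing along rays from the origin. The average of $\alpha^{1/2}$ over a centred sphere of radius at least 1 is thus at most its average over $\mathbb B$. These two facts give the first bound.

For large $|x|$ we have $h\le h(x)$ on $\mathbb B$. By convexity, $\Delta\le0$ on the ball $(\mathbb B-x)/(1+|x|)$, which is contained in $\mathbb B$. This gives the second bound. ∎

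*Proof of Lemma 3.2.* The function $G$ is locally Lipschitz. Put $y=x+z$. Where $G$ is differentiable, $\langle y,\nabla G(z)\rangle$ is the derivative of $g(h(\lambda y)-h(x))$ at $\lambda=1$. Convexity gives $h(\lambda y)\ge\lambda h(y)$ for $\lambda\ge1$. By part 2 of Lemma 1.1,
$$\langle y,\nabla G(z)\rangle\le-c_W\,h(y)\,e^{-\Delta}1_{\{\Delta>0\}}\le-c_Wc_0|x|\,e^{-\Delta}1_{\{\Delta>0\}},$$
since $h(y)>h(x)\ge c_0|x|$ when $\Delta>0$. Integration by parts, with $\nabla w=-zq$, gives
$$\int\langle x+z,z\rangle\,G\,dq=d\int Gw\,dz+\int\langle x+z,\nabla G\rangle\,w\,dz.$$
To justify this, first replace $q$ by $q_R$, for which $w$ is Lipschitz with compact support. Then let $R\to\infty$, using monotone convergence on the right and dominated convergence on the left.

The left side is at least $|x|\int\langle u,z\rangle G\,dq$. By Lemma 3.1, the right side is at most $Ca(x)-c_Wc_0|x|a_+(x)$. ∎

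*Proof of Lemma 3.3.* The uphill contribution is at most $\kappa\int\Delta_+e^{-\Delta_+}dq$. For large $A$, cover the domain by three sets.

- On $\{\Delta\le A,\ q\le Aw\}$, the integral is at most $A^2a_+(x)$.
- On $\{\Delta>A\}$, it is at most $Ae^{-A/2}\int\alpha^{1/2}dq\le CAe^{-A/2}a(x)$.
- The set $\{q>Aw\}$ is spherically symmetric and disjoint from $\mathbb B$. By Lemma 3.1 with $m=0$, it contributes at most $C\,q(\{q>Aw\})\,a(x)$.

Since $w>0$ holds $q$-almost everywhere, we obtain
$$\int\Delta_+G\,dq\le\kappa A^2a_+(x)+\eta(A)\,a(x),\tag{10}$$
where $\eta(A)$ does not depend on $x$ and tends to $0$ as $A\to\infty$.

For the downhill contribution, let $E=\mathbb B\cap\{\Delta\le0\}$. Fix $t_1>2$ with $\int_1^{t_1-1/2}\bar q>0$. For $z\in E/2$, $t\in[\frac12,t_1]$ and large $|x|$, convexity gives
$$\Delta(z-tu)\le\tfrac12\Delta(2z)+\tfrac12\Delta(-2tu)\le-t\,h(x)/|x|\le-c_0/2.$$
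On this range, $t\mapsto|z-tu|$ is non-decreasing and 1-Lipschitz, and its values cover $[1,t_1-\frac12]$. Averaging over $t$,
$$q(\{\Delta\le-c_0/2\})\ge\frac1{t_1}\int_{E/2}\int_{1/2}^{t_1}\bar q(|z-tu|)\,dt\,dz\ge c\,\mathrm{Leb}(E).$$
Downhill moves have $G\ge\frac12$, and $\mathrm{Leb}(E)\ge a(x)-Ca_+(x)$ because $w$ is bounded below on $\mathbb B$. Hence
$$\int_{\{\Delta<0\}}\min\{|\Delta|,1\}\,G\,dq\ge c'a(x)-C'a_+(x).$$
Subtract this from (10), choosing $A$ so that $\eta(A)\le c'/2$. ∎

### A.3 Section 4

*Proof of Lemma 4.1.* The covariance $\Sigma$ of $Z$ is non-singular by (Q1). Let $\hat q$ be the characteristic function of $Z$.

Suppose that, for every $\theta$ as in (Q3) and every $e$, the function $\langle e,M_\theta(t)\rangle$ is almost everywhere a constant multiple of $tk_\theta(t)$. With $S=\langle e,Z\rangle$ and $Y=\langle\theta,Z\rangle$, this says that $\mathbb E[S\mid Y]=\gamma Y$ for some $\gamma$. If $e\perp\Sigma\theta$, then $\mathbb E[SY]=0$, so $\gamma=0$ and
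$$\langle e,\nabla\hat q(t\theta)\rangle=i\,\mathbb E[S\exp(itY)]=0.$$
Thus $\nabla\hat q(\xi)$ is parallel to $\Sigma\xi$ for a dense set of $\xi$, and by continuity for all $\xi\neq0$. It follows that $\hat q$ is constant on each ellipsoid $\{\langle\xi,\Sigma\xi\rangle=c\}$. Then $\Sigma^{-1/2}Z$ is spherically symmetric, a contradiction.

Choose $\theta$ and $e$ for which the proportionality fails. Since $\langle\theta,M_\theta(t)\rangle=tk_\theta(t)$ has derivative $k_\theta(0)>0$ at the origin, subtracting a multiple of $\theta$ from $e$ makes $M'(0)=0$. The resulting $M$ does not vanish almost everywhere. ∎

*Proof of Lemma 4.2.* The operator $T=\mathrm{Id}+\mathcal L/(C_*\lambda)$ is a Markov kernel on $I$. Cut $I$ into $m=\lceil2\lambda_1/\ell\rceil$ equal pieces. From any point, $T$ dominates $c_*/(C_*m)$ times the uniform law on the piece containing that point, and likewise on each adjacent piece. Hence $T^m$ dominates $(c_*/(C_*m))^m$ times the uniform law on the first piece.

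By Doeblin's theorem, $T$ has an invariant law $\mu$, and $\sum_{j\ge0}\|T^jb-\mu(b)\|_\infty\le C\|b\|_\infty$. Take
$$v=\mu(b),\qquad\chi=\frac1{C_*\lambda}\sum_{j\ge0}\big(T^jb-\mu(b)\big).$$
Integrating any solution against $\mu$ shows that $v$ is unique. Bounded $T$-harmonic functions are constant, which gives the uniqueness of $\chi$. ∎

*Proof of Lemma 4.3.* Put $K(y)=\int_y^{y+L}k$, which is continuous and positive on $[-L,\ell/2]$. Equation (4) reads
$$K(y)\chi_L(y)=-\int_y^{y+L}M(t)\,dt+\int_0^Lk(y+t)\,\chi_L(-t)\,dt.$$
The right side is continuous in $y$, so $\chi_L$ is continuous. Both sides vanish at $y=0$. For $y>0$, write $k(y+t)-k(t)=\int_{(t,t+y]}dk$ and apply Fubini's theorem. Dividing by $y$ and letting $y\downarrow0$ shows that $\beta_L$ exists and that
$$K(0)\,\beta_L=-M(L)+\int_{(0,L]}\chi_L(-t)\,dk(t).\tag{11}$$

Suppose that $\beta_L=0$ for every $L$. Fix $L_1$ and consider $L\le L_1$, with constants depending on $L_1$ but not on $L$. Since $M$ is odd,
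$$\Big|\int_{-L}^0M(y'-y)\,dy'\Big|\le\int_0^L|M|\qquad\text{for }y\in[-L,0].$$
Lemma 4.2 gives $\sup_{[-L,0]}|\chi_L|\le(C/L)\int_0^L|M|$. The variation of $k$ on $(0,L]$ is at most $CL$, because $k$ is Lipschitz near $0$ and has locally bounded variation. Hence (11) yields
$$|M(L)|\le C\int_0^L|M(t)|\,dt,\qquad0<L\le L_1.$$
By Grönwall's inequality, $M=0$ on $[0,L_1]$. As $L_1$ is arbitrary and $M$ is odd, this contradicts Lemma 4.1. ∎

*Proof of Lemma 4.4.* For each weight law, put
$$J(a,b)=r(a)g(b-a)-r(b)g(a-b)=g(a-b)\big(r(a)r(b-a)-r(b)\big).$$
This function is continuous and vanishes on the diagonal. By part 3 of Lemma 1.1 and $\kappa>1$, there is $a_0>0$ such that $J(a_0,2a_0)>0$ for every law in the collection. Let $H=3a_0$. For smooth $f$ on $[0,H]$, define the cubic form
$$\mathcal C(f)=\iiint_{0<a<c<b<H}J(a,b)\,f(a)f(c)f(b)\,da\,dc\,db.$$

Let $f_1$ be the sum of two smooth non-negative bumps of unit mass, centred at $a_0$ and $2a_0$. As their widths shrink, the triples with $a$ and $b$ in the same bump contribute $o(1)$. The other triples have total mass $\frac12+\frac12$. Thus $\mathcal C(f_1)\to J(a_0,2a_0)$, and we may fix $f_1$ with $\mathcal C(f_1)\neq0$ for every law.

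Let $f_0(a)=H+1-a$. For each law, $t\mapsto\mathcal C(f_1+tf_0)$ is a polynomial that is non-zero at $t=0$. For large $t$, the function $f=f_1+tf_0$ is therefore positive and decreasing, with $\mathcal C(f)\ne0$ for every law.

Normalise $f$ to have integral 1, and let $\psi$ be the inverse of the concave function $F(a)=\int_0^af$. Then $\psi$ is a profile. The substitution $s=F(a)$, $s'=F(b)$ gives
$$\Gamma(\psi)=\iint_{s<s'}J\big(\psi(s),\psi(s')\big)(s'-s)\,ds\,ds'=\mathcal C(f)\ne0.\qquad∎$$

*Proof of Lemma 4.5.* Decrease $\ell$, if necessary, so that it is at most the length of $I$. Choose $B$ and $A$ such that
$$\frac{k(0)\ell}{4}\;g(H)\;\frac{B\ell}2\ge\mathbb E|S|+v,\qquad A=\sup_I|\chi|+\frac{B\ell}2.$$

Let $y\in I$. Moves that stay in $I$ contribute exactly $v$. A move to $y'\notin I$ is accepted with probability at most $g(tD(y')-H)$. By the Cauchy–Schwarz inequality and $\mathbb E|Z|^2<\infty$, the contribution of such moves is bounded in absolute value by
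$$C\Big(\mathbb P\big(0<D(y+Y)\le t^{-1/2}\big)+g\big(t^{1/2}-H\big)\Big)^{1/2}.$$
This tends to zero as $t\to\infty$, uniformly in $y$, because $Y$ has a density.

Now let $y\notin I$. The term in $S$ contributes at least $-\mathbb E|S|$. Steps towards $I$ of length in $[\ell/2,\ell]$ are proposed with probability at least $k(0)\ell/4$. They cannot jump over $I$, they are accepted with probability at least $g(H)$, and they increase $\chi$ by at least $B\ell/2$.

The only moves that decrease $\chi$ are those that increase $D$. If $D$ increases by $s>0$, the loss multiplied by the acceptance probability is at most
$$Bs\,g(ts-H)\le B\kappa e^Hse^{-ts}\le B\kappa e^H/t.$$
The expectation is thus at least $v-B\kappa e^H/t$, which exceeds $v/2$ for large $t$. ∎

*Proof of Lemma 4.6.* Let $\Lambda$ be a Lipschitz constant of $h$. For a finite measure $\mu$, write
$$\mathcal E_\mu(f)=\iint\big(f(x+z)-f(x)\big)^2\,\pi(x)\,dx\,\mu(dz).$$
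Take $n$ and $R$ from Lemma 1.2, and let $\nu$ be uniform on the ball given there. The marginal chain with increments $\nu$ has acceptance probability bounded away from zero. By Theorem 3.1 it is geometrically ergodic, and so it has a spectral gap. Therefore, for $f\in L^2(\pi)$,
$$\mathrm{Var}_\pi f\le C\,\mathcal E_\nu(f)\le C'\,\mathcal E_{q_R^{*n}}(f)\le C'n^2e^{nR\Lambda}\,\mathcal E_{q_R}(f)\le C''\langle f,(\mathrm{Id}-P)f\rangle_\pi.$$
The third inequality follows by telescoping along the $n$ steps and applying Cauchy–Schwarz, since $\pi$ changes by a factor of at most $e^{nR\Lambda}$ along the way. The last holds because steps of length at most $R$ are accepted with probability at least $e^{-R\Lambda}$. So the spectrum of $P$ on mean-zero functions is bounded away from $1$.

The rejection probability $\rho$ is continuous. It is positive everywhere, because $q$ is symmetric and $h(x+z)+h(x-z)>2h(x)$ for $z\ne0$. For large $|x|$ we have $|\nabla h(x)|\ge c>0$, and convexity gives
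$$\rho(x)\ge\min_{|u|=1}\mathbb E\big[1-g_0(c\langle u,Z\rangle)\big]>0.$$
Hence $\rho_0:=\inf\rho>0$. Writing $P=\rho_0\,\mathrm{Id}+(1-\rho_0)P'$, with $P'$ a $\pi$-reversible Markov kernel, shows that the spectrum of $P$ lies in $[2\rho_0-1,1]$. The marginal chain is therefore geometrically ergodic. ∎
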